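\documentclass{article}

\usepackage{booktabs}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage[inline]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Qh}{\widehat{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof and a Correction of the PAC-Bayes Bound \\
	for Soft-to-Hard Labeling Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \textit{soft-label-transferred Gaussian process} (SLT-GP) is a classifier
that learns from privileged information.
Kamesawa, Sato, and Sugiyama bounded its expected risk in terms of
the marginal likelihood.
They use two assumptions: a sub-Gaussian condition, which appears in their theorem,
and a factorization identity, which appears only in their appendix.
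Under the same assumptions, we prove their bound from first principles
in three lines of computation, and with a smaller constant.
We also show that the theorem is false if the second assumption is left out,
as it is in the printed statement.
Finally, we give two bounds that do not need that assumption.
\end{abstract}

\section{Introduction}

In \textit{learning using privileged information}~\cite{vapnik},
some features are available for training but not for prediction.
The SLT-GP method of Kamesawa, Sato, and Sugiyama~\cite{kss}
turns these features into soft labels and conditions
a Gaussian process (GP) prior on them.
Its main theoretical result~\cite[Theorem~1]{kss} bounds the expected
probit loss of the posterior by the normalized negative log marginal likelihood
plus a constant.

We know of only one proof of this result, the original one.
It combines the PAC-Bayes theorem of Alquier et al.~\cite{alquier},
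an identity for the Gibbs posterior~\cite{germain},
Komatu's inequality~\cite{komatu},
a tangent-line estimate with a free parameter,
and a bound for the square of a sub-Gaussian variable~\cite{honorio}.
Its appendix also assumes a factorization identity,
which it identifies as implicit in the work of Germain et al.~\cite{germain}.
Morningstar et al.~\cite{morningstar} later observed that the corresponding
proofs in~\cite{germain} are incorrect, and repaired them by requiring
sub-Gaussianity for each hypothesis separately.
A recent PAC-Bayes analysis of privileged information~\cite{bokov}
proves its guarantees for bounded losses, which excludes the probit loss.

\begin{table}[t]
\centering
\caption{The two proofs of the bound.
Conditions (SG) and (F) are defined in Section~\ref{sec:assumptions}.}
\label{tab:comparison}
\makebox[\linewidth]{
\begin{tabular}{ccc}
\toprule
& Original proof~\cite{kss} & This work \\
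\midrule
Assumptions & (SG), (F) & (SG), (F) \\
Posterior & PAC-Bayes theorem, Gibbs identity & Jensen, Markov \\
Bound on $1/\Phi$ & Komatu's inequality, tangent line & Jensen \\
Exponential moment & sub-exponential bound & Gaussian integral \\
Constant & an infimum, above $1.61$ & $\frac32\log2+\frac1\pi<1.36$ \\
\bottomrule
\end{tabular}}
\end{table}

We give a proof that uses only the inequalities of Jensen and Markov
and elementary Gaussian integrals (Section~\ref{sec:bound}).
The idea is to dominate the reciprocal of the probit likelihood
by a mixture of exponentials, to which the sub-Gaussian condition applies directly.
Table~\ref{tab:comparison} compares the two proofs.
Like the original, our proof uses the factorization identity.
No proof can simply drop it: Section~\ref{sec:counter} shows that
the statement without it is false, even for an SLT-GP model with a linear kernel.
Section~\ref{sec:without} gives bounds that hold without the identity.
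The short proof does not depend on these two later sections.

\section{Formulation}

In this section, we fix the notation and collect the assumptions made in~\cite{kss}.

\subsection{Preliminary}

Let $S=((x_i,y_i))_{i=1}^n$ be an i.i.d.\ sample from a distribution $\D$ on
$\mathcal{X}\times\{+1,-1\}$, where $\mathcal{X}$ is a standard Borel space.
Let $P$ be a prior over functions $f:\mathcal{X}\to\mathbb{R}$,
with $(f,x)\mapsto f(x)$ measurable.
We write $\phi$ and $\Phi$ for the standard normal density and
distribution function, and $h=-\log\Phi$ for the probit loss.
The expected and empirical risks are
\[
	\Lo(f)=\E_{\D}\,h(yf(x)),\qquad
	\Lh(f)=\frac1n\sum_{i=1}^n h(y_if(x_i)).
\]
The marginal likelihood, the posterior, and the posterior risk are
\[
	Z=\E_P\,e^{-n\Lh},\qquad
	\mathrm{d}\Qh=Z^{-1}e^{-n\Lh}\,\mathrm{d}P,\qquad
	R=\E_{\Qh}\,\Lo .
\]
We call $P$ \textit{fixed} if it does not depend on $S$.

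\subsection{Soft-to-hard labeling transfer}

SLT-GP has two jointly Gaussian latent functions $f_T$ and $f_S$,
each with law $\mathcal{GP}(0,k)$, whose cross-covariance is $\rho k$.
We regard $k$ and $\rho\in[0,1]$ as given.
The soft labels $\mathbf{s}=(s_i)$ at the inputs $X=(x_i)$ have likelihood
$\prod_i\mathcal{N}(s_i\,|\,f_S(x_i),1)$.
With $P=p(f_T|X,\mathbf{s})$, our $\Qh$ is the SLT-GP posterior
$p(f_T|X,\mathbf{y},\mathbf{s})$, and our $Z$ is the quantity
$Z_{X,\mathbf{y}|\mathbf{s}}$ of~\cite[Section~4]{kss}.
For $\rho=0$, this prior is $\mathcal{GP}(0,k)$.

\subsection{Assumptions and the claimed bound}\label{sec:assumptions}

The theorem in~\cite{kss} assumes that, for some $\sigma_0^2<\frac12$,
\begin{equation}\tag{SG}
	\E_P\E_{\D}\,e^{\lambda yf(x)}\le e^{\lambda^2\sigma_0^2/2}
	\qquad(\lambda\in\mathbb{R}).
\end{equation}
Appendix~A of~\cite{kss} further assumes that the expectation of
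$\exp\sum_{i=1}^n[\Lo(f)-h(y_i'f(x_i'))]$, over $f\sim P$ and a fresh sample,
does not change when $f$ is drawn anew for each $i$.
Integrating out the sample puts this identity in the equivalent form
\begin{equation}\tag{F}
	\E_P\,g^n=(\E_P\,g)^n,\qquad\text{where }
	g(f)=e^{\Lo(f)}\,\E_{\D}\,\Phi(yf(x)).
\end{equation}
The claimed conclusion is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
	R\le-\frac1n\log(\delta Z)+b_{\sigma_0^2},
\end{equation}
where, with $c_{\sigma_0^2}=(10\sigma_0^2-4)/(1-2\sigma_0^2)$,
\[
	b_{\sigma_0^2}=\inf_{a>c_{\sigma_0^2}}
	\left[\frac12\log(2\pi(a+4))-\frac{a}{2(a+4)}
	+4\sigma_0^4\Big(\frac{a+5}{a+4}\Big)^2\right].
\]

\section{PAC-Bayes bound}\label{sec:bound}

In this section, we prove~\eqref{eq:claim} with the smaller constant
$\beta=\frac32\log2+\frac1\pi$.

\begin{theorem}\label{thm:main}
Let $P$ be a fixed prior satisfying \textnormal{(SG)} and \textnormal{(F)},
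and let $\delta\in(0,1]$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
	R\le-\frac1n\log(\delta Z)+\beta .
\end{equation}
Moreover, $\beta<b_{\sigma_0^2}$, so \eqref{eq:main} implies~\eqref{eq:claim}.
\end{theorem}

\textbf{Proof of Theorem~\ref{thm:main}.}
Let $G$ be a standard normal variable independent of everything else,
and let $\kappa=\E|G|=\sqrt{2/\pi}$.
For every real $z$, Jensen's inequality gives
\begin{equation}\label{eq:one}
	\Phi(z)=\int_0^\infty\phi(t-z)\,\mathrm{d}t
	=\tfrac12e^{-z^2/2}\,\E\,e^{z|G|}
	\ge\tfrac12e^{-z^2/2+\kappa z}.
\end{equation}
In other words, $1/\Phi(z)\le2\,\E\,e^{(G-\kappa)z}$.
Now take $z=yf(x)$ with $f\sim P$ and $(x,y)\sim\D$.
By Jensen's inequality, and then (SG) conditionally on $G$,
\begin{equation}\label{eq:two}
	\E_P\,e^{\Lo}\le\E\frac1{\Phi(z)}
	\le2\,\E\,e^{(G-\kappa)z}
	\le2\,\E\,e^{(G-\kappa)^2/4}
	=2\sqrt2\,e^{\kappa^2/2}=e^\beta .
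\end{equation}
Jensen's inequality under $\Qh$, the independence of the examples,
(F), and $g\le e^{\Lo}$ give, in this order,
\begin{equation}\label{eq:three}
	\E_S\big[Ze^{nR}\big]\le\E_S\E_P\,e^{n(\Lo-\Lh)}
	=\E_P\,g^n=(\E_P\,g)^n\le e^{n\beta}.
\end{equation}
By Markov's inequality, $Ze^{nR}\le e^{n\beta}/\delta$
with probability at least $1-\delta$. This is~\eqref{eq:main}.

To compare the constants, put $u=(a+4)/4$, which is positive because
$c_{\sigma_0^2}\ge-4$.
The first two terms in $b_{\sigma_0^2}$ add up to
$\frac12\log(8\pi)+\frac12(\log u-1+1/u)$, and $\log u\ge1-1/u$. Hence
\begin{equation}\label{eq:constants}
	b_{\sigma_0^2}\ge\tfrac12\log(8\pi)+4\sigma_0^4
	>\tfrac12\log(8e^{2/\pi})=\beta ,
\end{equation}
which completes the proof. \qed

\medskip
The individual tools are known.
For $z\le0$, inequality~\eqref{eq:one} appears in
Mastin and Jaillet~\cite{mastin}, who derive it from a bound on Mills' ratio.
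Writing $e^{z^2/2}$ as $\E\,e^{Gz}$ is a standard device; see, e.g.,~\cite{hsu}.
The Jensen--Markov step is the usual PAC-Bayes argument~\cite{alquier,germain},
specialized to the Bayesian posterior,
and the reduction from $g$ to $1/\Phi$ follows~\cite{kss}.
The simplification is that \eqref{eq:one} and~\eqref{eq:two}
replace all of the remaining estimates in~\cite{kss}.

They also avoid an error in those estimates.
The original proof uses $\log\E\,e^{tz^2}\le16t^2\sigma_0^4$,
with $t=(a+5)/(2(a+4))$.
A bound of this kind needs the centered variable $z^2-\E z^2$.
For $z\sim\mathcal{N}(0,\sigma_0^2)$, the left side is at least $t\sigma_0^2$,
which exceeds the right side when $0<t\sigma_0^2<1/16$.

The theorem from~\cite{alquier} on which the original proof rests
requires a fixed prior, and so does Theorem~\ref{thm:main}.
For $\rho>0$, however, the SLT-GP prior depends on the sample,
a point that the original proof does not address.
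The conclusion holds in this case too.

\begin{proposition}\label{prop:slt}
Let $P=p(f_T|X,\mathbf{s})$. Almost surely, if $P$ satisfies
\textnormal{(SG)} and \textnormal{(F)}, then \eqref{eq:main} holds
for every $\delta\in(0,1]$.
\end{proposition}

Appendix~\ref{app:slt} contains the proof.
It also shows how restrictive (F) is for this prior:
when $n\ge2$, it forces the loss of almost every $f$ to be
the same on almost every example.

\section{Counterexamples}\label{sec:counter}

In this section, we show that (SG) alone does not imply~\eqref{eq:claim},
whatever constant replaces $b_{\sigma_0^2}$.
Fix $\sigma_0^2\in(0,\frac12)$.
We use the Gaussian tail bound $h(-w)\ge w^2/2$ for $w\ge0$.

\subsection{A Gaussian process prior}

\begin{proposition}\label{prop:gp}
For every $B>0$, there is a $\delta\in(0,1)$ with the following property.
For all large $n$, some distribution $\D$ and some SLT-GP model satisfy
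\textnormal{(SG)} and
\[
	\Pr\Big[R>-\frac1n\log(\delta Z)+B\Big]>\delta .
\]
\end{proposition}

\textbf{Proof of Proposition~\ref{prop:gp}.}
Take $\mathcal{X}=[0,1]$, $k(x,x')=\sigma_0^2xx'$, and $\rho=0$.
The prior is fixed: $f(x)=wx$ with $w\sim\mathcal{N}(0,\sigma_0^2)$.
The function $\psi(u)=\log\Phi(u)-u^2/(2\sigma_0^2)$ is strongly concave and
$\psi'(0)>0$, so it has a unique maximizer $u_*>0$.
Choose $t$ with $tu_*^2/8>B+\log2$, and put $\delta=e^{-t}/2$.
For $n>t$, let
\[
	(x,y)=\begin{cases}
	(n^{-1/2},+1)&\text{with probability }1-t/n,\\
	(1,-1)&\text{with probability }t/n.
	\end{cases}
\]
Condition (SG) holds because $|x|\le1$.

Consider the event that all $n$ examples are of the first kind.
Its probability $(1-t/n)^n$ tends to $2\delta$.
On this event, $Z=\E\,\Phi(w/\sqrt n)^n\ge2^{-n}$ by Jensen's inequality, so
\[
	-\frac1n\log(\delta Z)+B\le\log2+B+o(1).
\]
The posterior density of $u=w/\sqrt n$ is proportional to $e^{n\psi(u)}$,
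so $\Qh(u\ge u_*/2)\to1$.
For $u\ge0$, we have $\Lo(f)\ge(t/n)h(-w)\ge tu^2/2$.
Therefore $\liminf_n R\ge tu_*^2/8>\log2+B$. \qed

\medskip
Since $t=\log(1/(2\delta))$, a constant that is valid for all $n$ must grow
at least linearly in $\log(1/\delta)$.
The choice $\rho=0$ is only a convenience.
For any $\rho$ and soft labels $\mathbf{s}=\mathbf{0}$, the prior of $w$ is centered
with variance at most $\sigma_0^2$.
On the event above, this variance is $\sigma_0^2-\rho^2\sigma_0^4/(1+\sigma_0^2)$,
and the proof goes through with this value in the definition of $\psi$.

\subsection{A general prior}

The theorem in~\cite{kss} allows an arbitrary prior.
In that generality, \eqref{eq:claim} can fail with probability one for any
given $\delta$.

\begin{proposition}\label{prop:general}
For all large $n$, there are a distribution $\D$ and a fixed prior satisfying
\textnormal{(SG)} such that, with probability one,
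$Z\ge2^{-n}$ and $R\ge n\sigma_0^2/128$.
\end{proposition}

\textbf{Proof of Proposition~\ref{prop:general}.}
Let $x$ be uniform on $\{1,\ldots,2n\}$ and let $y=+1$.
Put $\epsilon=e^{-n/4}$ and $M=\sigma_0\sqrt n/2$.
With probability $1-\epsilon$, let $f=0$.
Otherwise let $f(x)=M\eta\xi_x$, where $\eta,\xi_1,\ldots,\xi_{2n}$ are
independent signs with $\Pr[\eta=1]=\frac12$ and $\Pr[\xi_x=1]=\frac34$.
Since $(2j)!\ge2^j(j!)^2$ and $\epsilon(n/4)^j\le j!$,
\[
	\E\,e^{\lambda yf(x)}
	=1+\sum_{j\ge1}\frac{\epsilon(\lambda M)^{2j}}{(2j)!}
	\le\sum_{j\ge0}\frac{(\lambda\sigma_0)^{2j}}{2^jj!}
	=e^{\lambda^2\sigma_0^2/2}.
\]
The zero function contributes at most $2^{-n}$ to $Z$.
The other functions contribute at least $\frac12(\frac34e^{-1/4}\Phi(M))^n$.
This exceeds $2^{-n}$ for large $n$, because $\frac34e^{-1/4}>\frac12$.
Thus $Z\ge2^{-n}$ and $\Qh(f\ne0)\ge\frac12$.

At least half of the inputs are absent from the sample.
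Under $\Qh$, given $f\ne0$ and $\eta$, the sign $\xi_x$ at such an input
keeps its prior law, so $f(x)=-M$ with probability at least $\frac14$.
Hence $R\ge\frac12\cdot\frac12\cdot\frac14\cdot M^2/2=n\sigma_0^2/128$. \qed

\section{Bounds without factorization}\label{sec:without}

In this section, we assume only (SG).
For a general prior, the bound can be repaired by changing
the coefficient of $\log Z$.

\begin{theorem}\label{thm:general}
Let $P$ satisfy \textnormal{(SG)}; it may depend on the sample.
For every sample and every $t\ge1$ with $t\sigma_0^2\le\frac12$,
\[
	R\le-\frac1t\log Z+\beta .
\]
In particular, \eqref{eq:claim} holds for every sample
if $n\sigma_0^2\le\frac12$.
\end{theorem}

The smallest coefficient obtained here is $1/t=2\sigma_0^2$.
By Proposition~\ref{prop:general}, it cannot be lowered to $\sigma_0^2/128$,
so it is optimal for large $n$ up to an absolute factor.

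\textbf{Proof of Theorem~\ref{thm:general}.}
Hold the sample fixed and let $z$ be as in~\eqref{eq:two}.
The variable $\sqrt t\,z$ is sub-Gaussian with variance factor at most $\frac12$.
Using $\Lh\ge0$ and repeating~\eqref{eq:two}, we obtain
\[
	Ze^{tR}\le\E_P\,e^{t\Lo}\le\E\,\Phi(z)^{-t}
	\le2^t\,\E\,e^{(G-\kappa\sqrt t)\sqrt t\,z}
	\le2^t\sqrt2\,e^{t/\pi}\le e^{t\beta}.
\]
Taking logarithms gives the claim. \qed

\medskip
For a fixed GP prior, it is enough to let the additive constant depend on $\delta$.

\begin{theorem}\label{thm:gp}
Let $P$ be a fixed GP prior, with any mean function, that satisfies
\textnormal{(SG)}. For every $n$, we have $\E_S R\le b_{\sigma_0^2}$.
Moreover, for $\delta\in(0,1]$ and $q=\lceil\log(4/\delta)\rceil$,
with probability at least $1-\delta$,
\[
	R\le q^2(1+q\sigma_0^2)^2 .
\]
\end{theorem}

Since $\delta Z\le1$, it follows that \eqref{eq:claim} holds in expectation
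for these priors.
It also holds with probability $1-\delta$ once $b_{\sigma_0^2}$ is replaced by
a polynomial in $\log(1/\delta)$.
These bounds do not involve $Z$, so they give no argument for choosing
hyperparameters by empirical Bayes.
We prove Theorem~\ref{thm:gp} in Appendix~\ref{app:gp}.

\section{Conclusion}

We have obtained three results on the PAC-Bayes bound for SLT-GP.
\begin{enumerate*}[label={(\Alph*)}]
\item Under the assumptions of its original proof, the bound has a short
	elementary proof with a better constant.
\item The bound is false under the sub-Gaussian condition alone.
\item It can be restored by changing the coefficient of the log marginal likelihood
	or, for fixed GP priors, by letting the constant depend on the confidence level.
\end{enumerate*}

Two questions remain.
For fixed GP priors, the best constant has order between
$\log(1/\delta)$ and $\log^4(1/\delta)$, and we do not know its exact order.
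We also do not know whether Theorem~\ref{thm:gp} extends to priors whose
soft labels are computed from the training sample itself.

\appendix

\section{Proof of Proposition~\ref{prop:slt}}\label{app:slt}

For each sample, Jensen's inequality gives
\begin{equation}\label{eq:pointwise}
	Ze^{nR}\le\E_P\,e^{n(\Lo-\Lh)}.
\end{equation}
If $n=1$ and (SG) holds, the right side is at most $e^\beta$ by~\eqref{eq:two}.

Let $n\ge2$. We may assume that some realization of $P$ satisfies (SG) and (F),
since otherwise there is nothing to prove.
Under this realization, $f\in L^2(\D)$ almost surely by (SG),
and $\E_P\,g<\infty$ by~\eqref{eq:two}.
Condition (F) is the equality case of Jensen's inequality for $u\mapsto u^n$,
so $g$ is almost surely equal to a constant $\gamma$.
The soft-label likelihood is strictly positive.
Hence every realization of $P$ has the same null sets as
the fixed measure $P_0=\mathcal{GP}(0,k)$.
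In particular, $f\in L^2(\D)$ and $g(f)=\gamma$ hold $P_0$-almost surely.

Write $\|f\|$ for the norm in $L^2(\D)$.
From~\eqref{eq:one} and $\Phi(z)\le(1+|z|)/2$,
\[
	g(f)\le(1+\|f\|)\,e^{\kappa\|f\|+\|f\|^2/2}.
\]
A centered Gaussian measure on a separable Hilbert space gives positive mass
to every ball around the origin~\cite{bogachev}, so $\gamma\le1$.
On the other hand, $g(f)=\E_{\D}\,e^{\Lo(f)-h(yf(x))}\ge1$,
with equality only if $h(yf(x))=\Lo(f)$ for $\D$-almost every $(x,y)$.
By Fubini's theorem, almost every sample therefore satisfies
$\Lh(f)=\Lo(f)$ for $P_0$-almost every $f$, and hence for $P$-almost every $f$.
For these samples, the right side of~\eqref{eq:pointwise} equals $1$. \qed

\section{Proof of Theorem~\ref{thm:gp}}\label{app:gp}

We use algorithmic stability~\cite{bousquet}.
The Wasserstein estimate for Gibbs posteriors follows an idea of
Raginsky et al.~\cite{raginsky},
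and the self-bounding property of smooth losses is used as in~\cite{srebro}.
Bounding moments of the risk by deleting subsets of an enlarged sample is
also a known technique; see~\cite{hanneke} for a recent use.

\textbf{Setup.}
Let $P=\mathcal{GP}(m,k)$. Condition (SG) reads
\[
	\E_{\D}\exp\Big(\lambda ym(x)+\frac{\lambda^2}2\big(k(x,x)-\sigma_0^2\big)\Big)\le1.
\]
Fatou's lemma with $\lambda\to\infty$ gives $k(x,x)\le\sigma_0^2$ almost surely.

Let $q$ be any positive integer.
Draw $N=n+q$ independent examples, indexed by $T=\{1,\ldots,N\}$.
Given these examples, we can represent the margins as
$y_jf(x_j)=y_jm(x_j)+v_j^\top w$, where $w$ is a standard normal vector
in $\mathbb{R}^N$ and $\|v_j\|\le\sigma_0$.
Let $\ell_j(w)$ be the loss on example $j$.
For $A\subset T$, let $Q_A$ be the posterior of $w$ given the examples in $A$. Put
\[
	a_j(A)=\E_{Q_A}\ell_j,\qquad c_j=a_j(\emptyset),\qquad C=\sum_{j\in T}c_j .
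\]
The variable $H=\sum_{j\in A}\ell_j$ has nonpositive covariance with $e^{-H}$
under the prior, so
\begin{equation}\label{eq:budget}
	\sum_{j\in A}a_j(A)\le\sum_{j\in A}c_j\le C .
\end{equation}

\textbf{Stability.}
The loss $h$ is convex because $\Phi$ is log-concave.
By~\eqref{eq:one}, $h(z)=\log2+z^2/2-\log\E\,e^{z|G|}$, so $h''\le1$.
It follows that $0\le h(z-h'(z))\le h(z)-h'(z)^2/2$.
Therefore $\|\nabla\ell_j\|\le\sigma_0\sqrt{2\ell_j}$,
and $\sqrt{\ell_j}$ is $(\sigma_0/\sqrt2)$-Lipschitz.

We use the following form of the transport and logarithmic Sobolev
inequalities~\cite{bakry,otto}.
Let $\nu\propto e^{-U}$ be a probability measure on $\mathbb{R}^N$
such that $U(w)-\|w\|^2/2$ is smooth and convex.
Then every probability measure $\mu$ with a smooth positive density satisfies
\[
	W_2(\mu,\nu)^2\le2\,\mathrm{KL}[\mu\|\nu]
	\le\E_\mu\Big\|\nabla\log\frac{\mathrm{d}\mu}{\mathrm{d}\nu}\Big\|^2,
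\]
where $W_2$ is the quadratic Wasserstein distance.
For $I\subset A$, take $\mu=Q_A$ and $\nu=Q_{A\setminus I}$.
Minkowski's inequality gives
$W_2(\mu,\nu)\le\sqrt2\,\sigma_0\sum_{i\in I}\sqrt{a_i(A)}$.
Applying it again under an optimal coupling, we get
\begin{equation}\label{eq:stability}
	\sqrt{a_j(A\setminus I)}\le\sqrt{a_j(A)}+\sigma_0^2\sum_{i\in I}\sqrt{a_i(A)} .
\end{equation}

\textbf{Moments.}
Fix $J\subset T$ with $|J|=q$. We delete its elements one at a time,
always choosing the largest current loss.
That is, set $A_1=T$, let $j_r$ maximize $a_j(A_r)$ over $j\in J\cap A_r$,
and set $A_{r+1}=A_r\setminus\{j_r\}$.
Inequality~\eqref{eq:stability} with $A=A_r$, $I=J\cap A_r$, and $j=j_r$ yields
\[
	\prod_{j\in J}a_j(T\setminus J)
	\le(1+q\sigma_0^2)^{2q}\prod_{r=1}^qa_{j_r}(A_r).
\]
Different sets $J$ give different sequences $(j_1,\ldots,j_q)$.
The sum of $\prod_ra_{j_r}(A_r)$ over all sequences of distinct indices is
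at most $C^q$: apply~\eqref{eq:budget} to the sum over $j_q$,
then to the sum over $j_{q-1}$, and so on. Thus
\[
	\sum_{|J|=q}\ \prod_{j\in J}a_j(T\setminus J)\le(1+q\sigma_0^2)^{2q}C^q .
\]
Given the $n$ examples outside $J$, the factors $a_j(T\setminus J)$, $j\in J$,
are independent, and each has mean equal to the value of $R$ for those $n$ examples.
Every summand therefore has expectation $\E R^q$.
Since $\binom Nq\ge(N/q)^q$ and $\E\,C^q\le N^q\,\E\,c_1^q$, we conclude that
\begin{equation}\label{eq:moment}
	\E R^q\le q^q(1+q\sigma_0^2)^{2q}\,\E\,c_1^q .
\end{equation}

\textbf{The two bounds.}
Condition (SG) implies $\E z=0$ and $\E z^2\le\sigma_0^2$ for $z=yf(x)$.
Hence $\E\,c_1\le\log2+\sigma_0^2/2<1$ by~\eqref{eq:one}.
Taking $q=1$ in~\eqref{eq:moment} and using~\eqref{eq:constants},
\[
	\E R\le(1+\sigma_0^2)^2\le\tfrac43+4\sigma_0^4\le b_{\sigma_0^2}.
\]
Next, Jensen's inequality and~\eqref{eq:two} give
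$\E\,e^{c_1}\le\E\,\Phi(z)^{-1}\le e^\beta<4$.
Since $u^q\le(q/e)^qe^u$ for $u\ge0$, we have $\E\,c_1^q\le4(q/e)^q$.
By~\eqref{eq:moment} and Markov's inequality,
\[
	\Pr\big[R>q^2(1+q\sigma_0^2)^2\big]\le4e^{-q},
\]
which is at most $\delta$ for $q=\lceil\log(4/\delta)\rceil$. \qed

\end{document}
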